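# Reductions That Keep Easy Problems Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning reduction should not turn an easy problem into hard ones. We determine the best possible error transformation among reductions with this property, between any two finite supervised learning domains. In particular, every metric loss reduces to binary classification with distortion $9/8$, and this constant is optimal. For metrics on $\ell$ labels, the worst case distortion rises to $\Theta(\log\ell/\log\log\ell)$ if the oracle calls are parallel, and to $\Theta(1+\log\ell/\log Q)$ if a prediction may use only $Q\ge\mathrm{polylog}\,\ell$ classifier evaluations.

## 1 Introduction

### 1.1 Motivation

Beygelzimer, Dani, Hayes, Langford and Zadrozny [3] proposed solving supervised learning problems of every kind by reduction to binary classification. Such a reduction has two obligations. Small loss on the problems it creates must give small loss on the original problem. And when the original problem is easy, the created problems must be easy too.

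The first obligation alone is cheap. For any loss normalized to $[0,1]$, we can encode the label with a Hadamard code and learn the bits. Binary error $\epsilon$ then gives loss at most $4\epsilon$. But suppose that the labels are parse trees and that the best predictor always misplaces a few nodes. Its loss is tiny, yet the bits of the codeword may be close to pure noise.

The second obligation, called *learning preservation* in [3], is meant to exclude this. None of the reductions tabulated there is credited with it, and the worry that reductions create hard problems remains prominent in the later survey [4].

We call the product of the constants in the two obligations the *distortion* of a reduction. A reduction with distortion $A$ turns a learner that comes within a factor $\alpha$ of a benchmark into one that comes within a factor $A\alpha$. Our results are as follows.

1. We give an exact formula for the optimal distortion between any two finite domains. A single algorithm matches the distortion of every reduction, with polynomial overhead in the number of predictor evaluations. When the target is binary classification, the optimum is achievable in time polynomial in the size of the loss matrix.
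2. Every metric loss reduces to binary classification with distortion $9/8$, whatever the number of labels. No smaller constant works.
3. This requires both adaptive calls and polynomially many classifier evaluations. We find the price of giving up either one, up to constant factors.

### 1.2 Method

What can prevent a reduction? The answer is a voting rule that works in the target domain but has no counterpart in the source.

For example, the majority of three binary classifiers errs only if, among any two of them, at least one errs. Suppose that a domain reduces to binary classification with small distortion. We can translate three of its predictors into classifiers, take the majority, and translate back. So the domain must have a similar way of combining three predictors.

We show that obstructions of this kind are the only ones, and that they give the exact constant. Rules that are valid only on average over the labels account for the number of evaluations. Questions about all possible reductions thereby become inequalities about the loss function, which we then settle for metrics.

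### 1.3 Prior Work

The framework is that of [3]. Output codes [10] reduce multiclass classification with distortion 2 when a Hadamard code is used. For general metrics, the best bound we can extract from earlier work is $O(\log\ell)$: embed the labels into $L_1$ [6, 18], learn the cuts, and decode to the nearest label. We know of no earlier characterization of distortion, or lower bound on it, for general adaptive reductions.

Regret reductions [5, 17] deal with noise differently. They allow the created problems to be noisy, and ask the oracle for small *excess* loss on them. Our lower bounds do not apply to that stronger demand on the oracle. The reductions in [8, 21] concern particular concept classes, while ours do not depend on a class.

Several of our tools are borrowed.

- Reweighting labels to keep the next problem difficult comes from multiclass boosting [13, 23].
- Combining multiplicative weights with an oracle that imitates a reference answer follows Feldman's characterization of statistical query complexity [12].
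- Voting rules resemble the weighted polymorphisms of valued constraint satisfaction [9], and play the role that Poincaré inequalities play for embeddings [18].
- Treating one label distribution at a time parallels average distortion [22] and data-dependent hashing [1].
- Section 5 uses ball growing [2], padded partitions [19], and expansion in the manner of near neighbor lower bounds [20].
- The rounding behind $9/8$ is similar in spirit to pairwise deliberation in social choice [11], where the same number occurs in a lower bound for a different problem.

### 1.4 Layout

1. Section 2 defines reductions and distortion.
2. Section 3 characterizes reductions between arbitrary domains.
3. Section 4 specializes to binary classification and proves the $9/8$ theorem.
4. Section 5 treats few evaluations and parallel calls.

## 2 Basic Definitions

### 2.1 Supervised Learning

**Definition 2.1** *(Domain) A domain $\mathcal D=(K,Y,l)$ consists of a finite set $K$ of at least two labels, a finite set $Y$ of predictions, and a loss $l:K\times Y\to[0,1]$. Every label $k$ has a prediction $z_k$ with $l(k,z_k)=0$.*

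A problem is a distribution $D$ on $X\times K$, for some feature space $X$. A predictor $h:X\to Y$ has loss $l_D(h)=E_{(x,k)\sim D}\,l(k,h(x))$. Losses of randomized predictions are averaged over the randomness. For a distribution $\mu$ on $K$, let

$$B(\mu)=\min_{y\in Y}E_{k\sim\mu}\,l(k,y)$$

be the best loss achievable without features. We write $\log$ for the base 2 logarithm and $v_+=\max(v,0)$.

*Example 1.* (Classification) Here $K=Y$ and $l(k,y)=I(k\ne y)$. The binary case is $K=\{0,1\}$.

*Example 2.* (Metric Domain) Here $K=Y$ is a set of $\ell$ points, and the loss is a metric $d$ of diameter at most 1. Distance in a taxonomy, edit distance and distances between rankings are of this type after scaling.

### 2.2 Reductions

We reduce $\mathcal D$ to the importance weighted version of a target domain $\mathcal D'=(K',Y',l')$. Bounded importances can afterwards be removed by rejection sampling [24].

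**Definition 2.2** *(Reduction) A reduction makes finitely many calls $t=1,\dots,T$ to an oracle.*

1. *For call $t$, it turns an example $(x,k)$ into an example with features $(x,u)$, label $j\in K'$ and importance $i\ge0$. The tag $u$ lies in a countable set, and $i$ has finite mean. The law of $(u,j,i)$ may depend on $k$ and on the functions $c_1(x,\cdot),\dots,c_{t-1}(x,\cdot)$.*
2. *The oracle returns an arbitrary predictor $c_t$. Its loss is $\epsilon_t=E[\,i\,l'(j,c_t(x,u))]$.*
3. *To predict on $x$, the reduction adaptively reads at most $Q$ values $c_t(x,u)$, called queries, and outputs a possibly random $\hat h(x)\in Y$.*

*The reduction is parallel if the law of $(u,j,i)$ depends on the example only through $k$.*

Thus the reduction does not interpret $x$ itself. One-against-all, output codes, all pairs and filter trees all have this form. Our lower bounds also allow the rules in steps 1 and 3 to be chosen with knowledge of $D$ and of the predictors returned so far, using unlimited computation.

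### 2.3 Properties of Reductions

A created problem should count as easy if it can be solved by looking at a good prediction for the original problem. For $h:X\to Y$, define

$$\epsilon_t(h)=\min_\psi E\big[\,i\,l'(j,\psi(u,h(x)))\big],$$

where $\psi$ ranges over all functions from tags and predictions to $Y'$.

**Definition 2.3** *(Distortion) A reduction has distortion $A$ with slack $\delta$ if the following hold for all problems $D$ and all oracle answers.*

*(Learning Preservation) $\epsilon_t(h)\le l_D(h)$ for every call $t$ and every predictor $h$.*

*(Error Limitation) $l_D(\hat h)\le A\max_t\epsilon_t+\delta$.*

*The optimal distortion $\Delta(\mathcal D,\mathcal D')$ is the infimum of the $A$ that are achievable with every slack $\delta>0$.*

Rescaling the importances moves a constant from one inequality to the other, so nothing is lost by setting the first constant to 1. The slack plays the role of the residual error of boosting after finitely many rounds.

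Invertibility is formalized in [3] by a round trip that starts in the target domain. Our definition is different, and expresses its stated purpose directly: any good solution to the original problem, followed by $\psi$, is a good answer to every call.

**Approximation.** Suppose that the oracle achieves $\epsilon_t\le\alpha\,\epsilon_t(h)+\eta$ for some benchmark $h$, which the reduction need not know. Then

$$l_D(\hat h)\le A\alpha\,l_D(h)+A\eta+\delta. \tag{1}$$

**Independence preservation.** Our reductions convert examples one at a time. If each call is given fresh independent examples, the oracle receives an i.i.d. sample.

## 3 Reductions Between Arbitrary Domains

### 3.1 Voting Rules

Think of $Y$ as a committee. A map $\varphi:Y\to Y'$ lists the members' predictions in the target domain.

**Definition 3.1** *(Voting Rule) A voting rule $(m,a)$ consists of a distribution $a(\varphi)$ on $Y'$ for each $\varphi:Y\to Y'$, and a nonnegative measure $m_k$ on $Y$ for each $k\in K$. It is $\theta$-valid under $\mu$ if, for all $\varphi$ and all $j\in K'$,*

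$$E_{k\sim\mu}\Big(l'(j,a(\varphi))-\sum_z m_k(z)\,l'(j,\varphi(z))\Big)_+\le\theta .$$

*Its cost is $E_{k\sim\mu}\sum_z m_k(z)\,l(k,z)$. Let $V_\theta(\mu)$ be the least cost of a $\theta$-valid rule.*

For $\theta=0$, validity says that the loss of the vote is at most the $m_k$-weighted loss of the members, for every $k$ in the support of $\mu$. The rule that follows one fixed member is 0-valid, so

$$0\le V_\theta(\mu)\le V_0(\mu)\le B(\mu).$$

Duality turns the absence of a cheap voting rule into a useful target problem.

**Lemma 3.2** *Let $\theta>0$ and let $\mu$ have full support. There are a distribution $\pi$ on maps $\varphi:Y\to Y'$ and weights $w_k(\varphi,j)\ge0$ such that*

*(a) $\sum_{\varphi,j}w_k(\varphi,j)\,l'(j,\varphi(z))\le l(k,z)$ for all $k,z$;*

*(b) $\sum_\varphi\min_{y'}\sum_j E_{k\sim\mu}[w_k(\varphi,j)]\,l'(j,y')\ge V_\theta(\mu)$;*

*(c) $\sum_j w_k(\varphi,j)\le\pi(\varphi)/\theta$ for all $k,\varphi$.*

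*Proof.* Write $V_\theta(\mu)$ as a linear program, with extra variables $s_k(\varphi,j)\ge0$ and constraints

$$l'(j,a(\varphi))-\sum_z m_k(z)l'(j,\varphi(z))\le s_k(\varphi,j),\qquad E_{k\sim\mu}\,s_k(\varphi,j)\le\theta .$$

Give these constraints nonnegative multipliers $\mu(k)w_k(\varphi,j)$ and $\beta(\varphi,j)$. The Lagrangian is bounded below in $m$ exactly when (a) holds. It is bounded below in $s$ exactly when $w_k\le\beta$ for all $k$. Minimizing over $a$ then gives $W-\theta\sum\beta$, where $W$ is the left side of (b).

By strong duality, some multipliers satisfy $W-\theta\sum\beta=V_\theta(\mu)\ge0$, which gives (b). Taking $y'=\varphi(z)$ for a fixed $z$ and using (a) shows that $W\le1$. Hence $\theta\sum\beta\le1$. Any distribution with $\pi(\varphi)\ge\theta\sum_j\beta(\varphi,j)$ satisfies (c). ∎

### 3.2 The Reweighting Reduction

Fix $A\ge0$ and $\theta,\gamma>0$, and put

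$$R=1+A/\theta,\qquad T=\Big\lceil\frac{R^2\ln|K|}{2\gamma^2}\Big\rceil,\qquad \eta=\frac1R\sqrt{\frac{8\ln|K|}{T}} .$$

The reduction maintains a separate distribution on labels for each $x$.

**Run**$(x)$. Let $\mu_1$ be uniform on $K$. For $t=1,\dots,T$:

1. Choose $y_t$ attaining $B(\mu_t)$. Take $\pi^t,w^t$ from Lemma 3.2 for $\mu_t$, and draw $\varphi_t\sim\pi^t$.
2. Query $c_t(x,\varphi_t)$, and set for every $k\in K$
$$\lambda_t(k)=\frac1{\pi^t(\varphi_t)}\sum_j w^t_k(\varphi_t,j)\,l'(j,c_t(x,\varphi_t)).$$
3. Set $g_t(k)=l(k,y_t)-A\lambda_t(k)$ and $\mu_{t+1}(k)\propto\mu_t(k)e^{\eta g_t(k)}$.

To convert $(x,k)$ for call $t$, execute Run$(x)$ with fresh randomness through step 1 of round $t$. This uses only $c_1,\dots,c_{t-1}$. Output the tag $\varphi_t$, a label $j$ drawn in proportion to $w^t_k(\varphi_t,j)$, and the importance $\sum_jw^t_k(\varphi_t,j)/\pi^t(\varphi_t)$. If the importance is zero, the label is arbitrary.

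To predict, execute Run$(x)$ and output $y_t$ for a uniformly random $t$.

Under the hypothesis of the next theorem, the reduction has these properties.

| Distortion | Slack | Queries | Call | Indep. Preserve |
|---|---|---|---|---|
| $A$ | $\delta+\gamma$ | $T$ | $T$ adaptive | Yes |

**Theorem 3.3** *(Reweighting distortion) If $B(\mu)\le AV_\theta(\mu)+\delta$ for every $\mu$, then the reweighting reduction has distortion $A$ with slack $\delta+\gamma$. The maximum of the $\epsilon_t$ may be replaced by their average.*

*Proof.* For learning preservation, take $\psi(\varphi,z)=\varphi(z)$. Given $x$, $k$ and $\mu_t$, the expected weighted loss of $\psi(\varphi_t,h(x))$ is the left side of (a) with $z=h(x)$. This is at most $l(k,h(x))$.

For error limitation, fix $x$. By (c), each $g_t$ takes values in $[-A/\theta,1]$, an interval of length $R$. The regret bound for exponential weights [7, Theorem 2.2] gives, in every execution and for every $k$,

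$$\frac1T\sum_tg_t(k)\le\frac1T\sum_tE_{k'\sim\mu_t}\,g_t(k')+R\sqrt{\frac{\ln|K|}{2T}} .$$

The last term is at most $\gamma$. Condition on the rounds before $t$. Whatever $c_t$ is, (b) shows that the expectation over $\varphi_t$ of $E_{k'\sim\mu_t}\lambda_t(k')$ is at least $V_\theta(\mu_t)$. So the $t$-th summand on the right has conditional expectation at most $B(\mu_t)-AV_\theta(\mu_t)\le\delta$. Therefore, for every $x$ and $k$,

$$E\,l(k,\hat h(x))\le\frac AT\sum_tE\,\lambda_t(k)+\delta+\gamma .$$

Averaging over $(x,k)\sim D$ turns $E\,\lambda_t(k)$ into $\epsilon_t$. ∎

### 3.3 No Reduction Does Better

We need a constant $H$ that depends only on the target. Hoffman's bound for linear inequalities [16] gives $H$ with the following property. Suppose that some distribution $a'$ on $Y'$ satisfies $l'(j,a')\le b_j$ for all $j$. Then every distribution $a$ is within total variation distance

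$$\frac H{|K'|}\sum_j\big(l'(j,a)-b_j\big)_+$$

of such an $a'$. For binary classification the solutions form an interval, and $H=2$ works.

**Theorem 3.4** *(Voting obstruction) Let $(m,a)$ be $\theta$-valid under $\mu$, with cost $v$, and let $\alpha\ge\max(1,\max_km_k(Y))$. There are a problem $D$ and a predictor $h$, with $l_D(h)=v/\alpha$, such that against any reduction with $Q$ queries the oracle can ensure*

$$\epsilon_t\le\alpha\,\epsilon_t(h)\ \text{ for all }t,\qquad l_D(\hat h)\ge B(\mu)-HQ\theta .$$

*Consequently, if a reduction with $Q$ queries has distortion $A$ and slack $\delta$, then*

$$B(\mu)\le AV_\theta(\mu)+\delta+HQ\theta\qquad\text{for all }\mu\text{ and all }\theta\ge0. \tag{2}$$

The first statement assumes neither learning preservation nor error limitation. It limits every way of obtaining a guarantee of the form (1).

*Proof.* Add mass at $z_k$ until $m_k(Y)=\alpha$. This preserves validity and cost. For each $k$ and $\varphi$, consider the inequalities

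$$l'(j,a')\le\sum_zm_k(z)\,l'(j,\varphi(z))\qquad(j\in K'). \tag{3}$$

They have a solution, namely the law of $\varphi(z)$ for $z\sim m_k/\alpha$. Let $a_k(\varphi)$ be a solution closest to $a(\varphi)$ in total variation. By validity and the choice of $H$, this distance has mean at most $H\theta$ over $k\sim\mu$.

*The problem.* Let $x=(k,z,\omega)$, where $k\sim\mu$ and $z\sim m_k/\alpha$. The label is $k$, and $h(x)=z$. Thus $l_D(h)=v/\alpha$.

The component $\omega$ is independent of $(k,z)$. It consists of independent seeds $\omega_{t,\varphi}$, one for each $t\ge1$ and each $\varphi$. A seed specifies a reference answer with law $a(\varphi)$ and, for every label $k'$, an answer for $k'$ with law $a_{k'}(\varphi)$. Each of these is maximally coupled to the reference answer.

*The oracle.* At call $t$, let $\psi_t$ attain $\epsilon_t(h)$, and write $\varphi_{t,u}=\psi_t(u,\cdot)$. Define $c_t(x,u)$ to be the answer for $k$ in the seed $\omega_{t,\varphi_{t,u}}$.

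The earlier predictors depend on $x$ only through $k$ and the seeds of earlier calls. So, given $k$, the triple $(u,j,i)$ is independent of $z$ and of the seeds of call $t$. By (3),

$$\epsilon_t=E\big[i\,l'(j,a_k(\varphi_{t,u}))\big]\le E\Big[i\sum_zm_k(z)\,l'(j,\psi_t(u,z))\Big]=\alpha\,\epsilon_t(h).$$

*The prediction.* Run the prediction procedure with the reference answers in place of the real ones. This run is independent of $k$, so its loss is at least $B(\mu)$.

With the same internal randomness, the real run is identical unless the reference run reads a seed whose reference answer differs from its answer for $k$. Each newly read seed is independent of $k$ and of the reference run so far, and its index is independent of $k$. It therefore causes a difference with probability at most $H\theta$. At most $Q$ seeds are read and losses lie in $[0,1]$, so $l_D(\hat h)\ge B(\mu)-HQ\theta$.

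Finally, learning preservation gives $\epsilon_t\le\alpha\,l_D(h)=v$, and error limitation then gives (2). ∎

**Theorem 3.5** *(Optimal distortion) For any two domains, with the convention $0/0=0$,*

$$\Delta(\mathcal D,\mathcal D')=\sup_\mu\frac{B(\mu)}{V_0(\mu)} .$$

*Moreover, if some reduction has distortion $A$, slack $\delta>0$ and $Q\ge1$ queries, then the reweighting reduction achieves distortion $A$ with slack $3\delta$ and*

$$\Big\lceil\frac{(1+AHQ/\delta)^2\ln|K|}{2\delta^2}\Big\rceil$$

*queries.*

*Proof.* For the second statement, apply (2) with $\theta=\delta/(HQ)$, and then Theorem 3.3 with $\gamma=\delta$. Applying (2) with $\theta=0$ shows that $\Delta$ is at least the supremum.

Conversely, let the supremum be $A<\infty$ and fix $\delta>0$. By Theorem 3.3, it suffices to find $\theta>0$ with $B\le AV_\theta+\delta$ everywhere. If there is none, then there are $\theta_n\to0$, distributions $\mu_n$, and rules that are $\theta_n$-valid under $\mu_n$ whose costs $v_n$ satisfy $B(\mu_n)>Av_n+\delta$.

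Cap every $m_k(z)$ at the reciprocal of the least positive value of $l'$ (or at 0 if $l'$ vanishes). This preserves validity, since a capped term with positive loss still contributes at least 1. The rules now lie in a compact set. A convergent subsequence yields a distribution $\mu$ and a 0-valid rule of cost $v$ with $B(\mu)\ge Av+\delta$, a contradiction. ∎

## 4 Reductions to Binary Classification

From now on the target is binary classification, and we write $\Delta(\mathcal D)$. A map $\varphi$ is the indicator of a set $S\subseteq Y$. Let $a(S)$ be the probability of voting 1, and let $\bar S=Y\setminus S$. Validity says that, for every $S$,

$$E_{k\sim\mu}\big(a(S)-m_k(S)\big)_+\le\theta,\qquad E_{k\sim\mu}\big(1-a(S)-m_k(\bar S)\big)_+\le\theta. \tag{4}$$

### 4.1 The Optimal Reduction in Polynomial Time

For $\theta=0$, a suitable $a$ exists exactly when

$$m_k(S)+m_{k'}(\bar S)\ge1\quad\text{for all }S\text{ and all }k,k'\text{ in the support of }\mu. \tag{5}$$

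The left side is smallest for $S=\{z:m_k(z)\le m_{k'}(z)\}$. So (5) says that the measures overlap pairwise:

$$\sum_z\min\big(m_k(z),m_{k'}(z)\big)\ge1. \tag{6}$$

**Theorem 4.1** *(Time efficiency) Given the loss matrix of $\mathcal D$, a number $A\ge\Delta(\mathcal D)$ and $\gamma>0$, distortion $A$ with slack $\gamma$ is achievable in time polynomial in the input size, $A$ and $1/\gamma$ per example.*

*Proof.* Let $\mu$ have full support and put $N=|K||Y|$. Minimizing the cost subject to (5) is a linear program in $N$ variables, and (6) gives a separation procedure. The ellipsoid method [15] finds, in polynomial time, optimal dual multipliers $\xi(k,k',S)$ of which at most $N$ are nonzero. Set

$$w_k(S,0)=\frac1{\mu(k)}\sum_{k'}\xi(k,k',S),\qquad w_k(S,1)=\frac1{\mu(k)}\sum_{k'}\xi(k',k,S).$$

Dual feasibility is condition (a) of Lemma 3.2. For each $S$, both weights have mean $\sum_{k,k'}\xi(k,k',S)$ under $\mu$. Hence the left side of (b) equals $\sum\xi=V_0(\mu)$.

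Condition (a) with $z=z_k$ forces $\xi$ to vanish for $S=\emptyset$ and $S=Y$. For every other $S$, it bounds both weights by 1. Let $\pi$ give probability at least $1/N$ to each set in use. Then $w_k(S,0)+w_k(S,1)\le2N\pi(S)$.

Since $B\le AV_0$, the proof of Theorem 3.3 applies with $\delta=0$ and $R=1+2AN$. The exponential weights need only be computed to polynomially many bits. ∎

### 4.2 Multiclass and Manyright Classification

Multiclass classification has $\Delta=1$. To see this, take a 0-valid rule, and put $a_y=a(\{y\})$ and $b=\max_k\mu(k)$. For $k$ in the support of $\mu$, (4) shows that $m_k(Y\setminus\{k\})$ is at least both $1-a_k$ and $\sum_{y\ne k}a_y$. Combine these bounds with weights $1-b$ and $b$, and average over $k$. The cost is at least

$$1-b+\sum_ya_y\big(b-\mu(y)\big)\ \ge\ 1-b=B(\mu).$$

The weights $1-b$ and $b$ describe an importance weighted one-against-all problem, like the one in [3]. Choosing its weights adaptively makes it lossless.

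In contrast, manyright classification, where the label is a set of acceptable predictions, has $\Delta=\infty$ as soon as there are three predictions. Let $\mu$ be uniform on $\{1,2\},\{1,3\},\{2,3\}$, and let $m_k$ be the indicator of $k$. This is the majority rule of Section 1.2. It satisfies (6) at cost zero, while $B(\mu)=1/3$. The same example applies to general cost sensitive classification.

### 4.3 Metric Losses

Cost sensitive problems therefore need some structure. The triangle inequality is enough, and it makes the reduction nearly lossless.

| Distortion | Slack | Time | Call | Indep. Preserve |
|---|---|---|---|---|
| $9/8$ | $\gamma$ | $\mathrm{poly}(\ell,1/\gamma)$ | adaptive | Yes |

**Theorem 4.2** *(Metric distortion) Every metric domain has $\Delta\le9/8$, and the supremum of $\Delta$ over metric domains is $9/8$.*

*Proof.* Take a 0-valid rule under $\mu$. For $k,k'$ in the support of $\mu$, let $o_{kk'}$ be $\min(m_k,m_{k'})$ scaled to total mass 1. It is symmetric in $k$ and $k'$, and by (6) it lies below both measures. We draw $k',k''$ independently from $\mu$ and predict a point drawn from $o_{k'k''}$.

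Fix $k$ and $k'$. On the support of $m=m_{k'}$, define

$$p(z)=\frac{o_{kk'}(z)}{m(z)},\qquad s(z)=\frac{E_{k''\sim\mu}\,o_{k'k''}(z)}{m(z)} .$$

Both lie in $[0,1]$. The function $s$ depends only on $k'$, and it is the average of $p$ over $k\sim\mu$. Given $k'$, our prediction has law $ms$.

The probability distributions $ms$ and $mp$ share the part $msp$. Their remainders $ms(1-p)$ and $mp(1-s)$ have equal mass. Couple $z\sim ms$ and $z'\sim mp$ so that they agree on the shared part. On the remainder, use

$$d(k,z)\le d(k,z')+d(k',z')+d(k',z). \tag{7}$$

This gives

$$\sum_zm(z)s(z)\,d(k,z)\le\sum_zo_{kk'}(z)\,d(k,z)+\sum_zm(z)\big[s(1-p)+p(1-s)\big](z)\,d(k',z).$$

Average over independent $k,k'\sim\mu$.

- The left side becomes at least $B(\mu)$, since $ms$ does not depend on $k$.
- In the first term on the right, symmetry lets us replace $d(k,z)$ by $d(k',z)$. Averaging over $k$ then replaces $o_{kk'}$ by $ms$.
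- In the second term, averaging over $k$ replaces the bracket by $2s(1-s)$.

Since $3s-2s^2\le9/8$ for every $s$,

$$B(\mu)\le E_{k'}\sum_zm_{k'}(z)\big(3s(z)-2s(z)^2\big)\,d(k',z)\le\frac98\,E_{k'}\sum_zm_{k'}(z)\,d(k',z).$$

Theorem 3.5 gives $\Delta\le9/8$.

For the lower bound, let $n$ be divisible by 4 and put $q=3n/4$. Form the bipartite incidence graph between the elements of $\{1,\dots,n\}$ and its subsets of size $q$. We use the graph distance; dividing it by the diameter does not affect the ratio. Let $\mu$ be uniform on the elements.

A subset is at distance 1 from its members and at distance 3 from the other elements, so its mean loss is $3/2$. An element has mean loss $2(1-1/n)\ge3/2$. Thus $B(\mu)=3/2$.

Let $m_k$ put mass $1/\binom{n-2}{q-2}$ on each subset containing $k$. Then (6) holds. Both the total mass of $m_k$ and the cost equal $(n-1)/(q-1)$, which tends to $4/3$. Hence $\Delta\ge\frac32\cdot\frac{q-1}{n-1}\to\frac98$. ∎

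By (1), a binary learner with approximation factor $\alpha$ gives factor $9\alpha/8$ for every metric loss. By the example and Theorem 3.4, for each $\alpha>4/3$ no reduction in the sense of Definition 2.2 guarantees a smaller factor for all metrics.

The upper bound used only (7). If (7) holds with a factor $\kappa\ge1$ on the right, the same proof gives $\Delta\le9\kappa/8$. For example, every squared metric has $\Delta\le27/8$.

## 5 Restricted Reductions for Metric Losses

Both lower bounds in this section use the following *expander domain*. For every large $\ell$ there is a 16-regular multigraph on $\ell$ vertices whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$ [14]. Its diameter is at most $L=2\log\ell$. Let $d$ be the graph distance divided by $L$, and let $\mu$ be uniform.

At most $17^{(\log\ell)/5}\le\ell/2$ vertices lie within $(\log\ell)/5$ steps of any vertex, so $B(\mu)\ge1/20$. Let $\nu_k$ be the law of the endpoint of an $s$-step walk from $k$. Then, for every $S$,

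$$\sum_z\nu_k(z)\,d(k,z)\le\frac sL,\qquad E_{k\sim\mu}\big(\nu_k(S)-\mu(S)\big)^2\le4^{-s}\mu(S). \tag{8}$$

### 5.1 Few Queries

Output codes predict among $\ell$ classes with $O(\log\ell)$ queries. For metric losses, constant distortion turns out to require $\ell^{\Omega(1)}$ queries. The reweighting reduction gives the best tradeoff.

| Distortion | Slack | Queries | Call | Indep. Preserve |
|---|---|---|---|---|
| $O(1+\log\ell/\log Q)$ | $\delta$ | $Q$ | at most $Q$, adaptive | Yes |

**Theorem 5.1** *(Query tradeoff) There are constants $C,c>0$ such that:*

*(a) For every metric domain, every $\delta\in(0,1)$ and every $Q\ge C\delta^{-4}\log^6\ell$, some reduction with $Q$ queries and slack $\delta$ has distortion at most $C(1+\log\ell/\log Q)$.*

*(b) On the expander domain, every reduction with $Q\ge2$ queries and slack at most $1/50$ has distortion at least $c(1+\log\ell/\log Q)$.*

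*Proof.* Outline: for (a), we show that a cheap voting rule forces half of $\mu$ into a small ball, and then that the rest cannot be far from this ball. For (b), the random walk supplies a cheap voting rule.

(a) Let $0<\theta\le1/80$, let $\mu$ be arbitrary, and take a $\theta$-valid rule of cost less than $\epsilon$. Write $v_k=\sum_zm_k(z)d(k,z)$. The set $G=\{k:v_k\le10\epsilon\}$ has $\mu(G)\ge0.9$. Put $r=40\epsilon$. For $k\in G$, the measure $m_k$ has mass at most $1/4$ at distance more than $r$ from $k$.

*Separated sets.* Suppose that $U,Z\subseteq G$ are at distance more than $2r$. We claim that one of them has measure at most $4\theta$. Let $S$ be the set of points within distance $r$ of $U$. Then $m_k(S)\le1/4$ on $Z$, and $m_k(\bar S)\le1/4$ on $U$. If $a(S)\ge1/2$, the first inequality of (4) gives $\mu(Z)\le4\theta$. Otherwise the second gives $\mu(U)\le4\theta$.

*A heavy ball.* Put $\Gamma=1/(40\theta)\ge2$. Start with $U=\emptyset$ and $Z=G$. While $\mu(U)\le4\theta$, choose a heaviest point $y\in Z$ and the least integer $n\ge0$ with

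$$\mu\big(Z\cap\mathrm{Ball}(y,2r(n+1))\big)\le\Gamma\,\mu\big(Z\cap\mathrm{Ball}(y,2rn)\big),$$

where balls are closed. Add the set on the right to $U$, and delete the set on the left from $Z$.

Before each step, the deleted measure is at most $\Gamma\mu(U)\le0.1$. So $\mu(Z)\ge0.8$ and $\mu(y)\ge1/(2\ell)$, which gives $n\le\log(2\ell)/\log\Gamma$.

At the end, $\mu(U)>4\theta$ and $Z$ is at distance more than $2r$ from $U$. Hence $\mu(Z)\le4\theta\le0.1$. The last deleted set therefore has measure at least $0.9-0.1-0.1>1/2$. It lies in a ball, with center $y$, of radius

$$\rho=80\epsilon\Big(1+\frac{\log(2\ell)}{\log\Gamma}\Big).$$

*The remaining mass.* Let $f=d(\cdot,y)$ and $S_\tau=\{z:f(z)>\tau\}$ for $\tau\in[0,1]$. Define

$$e_\tau(k,k')=\big(1-m_k(S_\tau)-m_{k'}(\bar S_\tau)\big)_+ .$$

Adding the two inequalities of (4) gives $E\,e_\tau(k,k')\le2\theta$ for independent $k,k'\sim\mu$. Also,

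$$\int_{f(k)}^1m_k(S_\tau)\,d\tau=\sum_zm_k(z)\big(f(z)-f(k)\big)_+\le v_k,$$

and likewise $\int_0^{f(k')}m_{k'}(\bar S_\tau)\,d\tau\le v_{k'}$. Integrate $1\le m_k(S_\tau)+m_{k'}(\bar S_\tau)+e_\tau(k,k')$ over $f(k)\le\tau<f(k')$ and take expectations:

$$E\big(f(k')-f(k)\big)_+\le2\epsilon+2\theta .$$

Since $f(k)\le\rho$ with probability at least $1/2$, the left side is at least $(Ef-\rho)/2$. Thus $B(\mu)\le Ef\le\rho+4\epsilon+4\theta$. Letting $\epsilon$ decrease to $V_\theta(\mu)$ gives

$$B(\mu)\le AV_\theta(\mu)+4\theta,\qquad A=84+\frac{80\log(2\ell)}{\log\Gamma}.$$

Apply Theorem 3.3 with $\theta=Q^{-1/4}$ and $\gamma=\delta/2$. For large $C$ we have $\theta\le1/80$, $4\theta\le\delta/2$ and $\log\Gamma\ge\frac18\log Q$. The number of queries is $O(Q^{1/2}\delta^{-2}\log^3\ell)$, which is at most $Q$.

(b) Take $m_k=\nu_k$ and $a(S)=\mu(S)$. By (8), this rule is $2^{-s}$-valid and costs at most $s/L$. With $s=\lceil\log(200Q)\rceil$, inequality (2) gives

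$$\frac1{20}\le\frac{As}L+\frac1{50}+\frac1{100},$$

so $A\ge L/(50s)$. Inequality (2) with $\theta=0$, together with $V_0\le B$, also gives $A\ge3/5$. ∎

Part (b) also applies to a simple structured loss. Let the labels be $n\times n$ matrices over $\mathbb F_2$, with $n\ge2$ and $d(k,y)=\mathrm{rank}(k-y)/n$. The walk that adds the outer product of two uniform vectors has eigenvalue $2^{-\mathrm{rank}M}$ on the character indexed by $M$. A uniform matrix has mean rank at least $n-1$. So (8) holds with $L=n$, and $B(\mu)\ge1/2$. Although this loss is easy to compute, every reduction with $\mathrm{poly}(n)$ queries and slack at most $1/50$ has distortion $\Omega(n/\log n)$.

### 5.2 Parallel Calls

**The padded partition reduction.** We use the following consequence of [19, Lemma 3.1]. For every metric on $\ell$ points, every $\sigma>0$ and every $C\ge8$, there is a random partition $P$ into sets of diameter at most $\sigma$ in which each point $k$ is *padded* with probability $p_k\ge p:=\ell^{-16/C}$. Here padded means that $\mathrm{Ball}(k,\sigma/C)$ lies in one part.

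Let $\ell\ge3$ and $C=32\ln\ell/\ln\ln\ell$, so that $1/p=\sqrt{\ln\ell}$. Take such a partition at each scale $\sigma\in\{1/2,1/4,\dots\}$ that exceeds a quarter of the least positive distance. (The probabilities $p_k$ depend on the scale.)

The tags are the triples $u=(\sigma,P,S)$ with $S\in P$. A label $k$ gives the tag $u$ the binary label $I(k\in S)$ and the weight

$$w_k(u)=\Pr(P)\cdot\begin{cases}\sigma/p_k&\text{if }k\in S\text{ and }k\text{ is padded in }P,\\ \sigma/p&\text{if }d(k,S)\ge\sigma,\\ 0&\text{otherwise.}\end{cases}$$

Let $N$ be the number of tags and put $M=2C+2/p$. The reduction makes one call, with a uniformly random tag and importance $Nw_k(u)/M$. Given the classifier $c_1$, it predicts a label minimizing

$$\Lambda_x(k)=\sum_uw_k(u)\,I\big(c_1(x,u)\ne I(k\in S)\big).$$

| Distortion | Slack | Queries | Call | Indep. Preserve |
|---|---|---|---|---|
| $O(\log\ell/\log\log\ell)$ | 0 | $N$ | 1 | Yes |

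**Theorem 5.2** *(Parallel distortion) The padded partition reduction has distortion $O(\log\ell/\log\log\ell)$ with slack 0 on every metric domain. On the expander domain, every parallel reduction with slack at most $1/50$ has distortion $\Omega(\log\ell/\log\log\ell)$, however many calls and queries it makes.*

*Proof.* *Upper bound.* Suppose that the true label is $k$ and that we answer each tag with $I(z\in S)$, where $d(k,z)=\rho$.

- Positive examples are missed only at scales $\sigma<C\rho$. Their total weight at scale $\sigma$ is $\sigma$.
- Negative examples are missed only at scales $\sigma\le\rho$, and only for the part containing $z$. This costs at most $\sigma/p$ at scale $\sigma$.

Summing the two geometric series gives at most $M\rho$, which proves learning preservation.

Now let $k\ne k'$, and choose the scale with $2\sigma\le d(k,k')<4\sigma$. Whenever $k$ is padded in $P$, its part $S$ is at distance at least $\sigma$ from $k'$. So $k$ and $k'$ give the tag $(\sigma,P,S)$ opposite labels, each with weight at least $\Pr(P)\sigma/p_k$. Summing over these partitions gives

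$$\Lambda_x(k)+\Lambda_x(k')\ge\sigma>d(k,k')/4 .$$

It follows that $d(k,\hat h(x))\le8\Lambda_x(k)$. Since $\epsilon_1=E\,\Lambda_x(k)/M$, the distortion is at most $8M$.

*Lower bound.* The oracle hides the true label next to a decoy. Put $s=\lceil\log L\rceil\ge2$. Let $m_k=4\nu_k+16\cdot4^{-s}\mu$, with extra mass at $k$ to make the total 5. Let $x=(k,k^\circ,z)$, where $k,k^\circ$ are independent and uniform, and $z\sim m_k/5$ given both. The label is $k$, and $h(x)=z$. By (8),

$$5\,l_D(h)\le\frac{4s}L+16\cdot4^{-s}=O\Big(\frac{\log L}L\Big).$$

For call $t$, let $\psi$ attain $\epsilon_t(h)$. For each tag $u$, choose a bit $b_u$ such that $S_u=\{z:\psi(u,z)=b_u\}$ has $\mu(S_u)\le1/2$. Let $F_u=\{k:\nu_k(S_u)>3/4\}$. By (8) and Chebyshev's inequality,

$$\mu(F_u)\le16\cdot4^{-s}\mu(S_u).$$

The oracle answers $b_u$ if $k$ or $k^\circ$ lies in $F_u$, and $1-b_u$ otherwise.

Fix $k$ and $u$, and let $k^\circ$ be random.

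- If $k\in F_u$, the answer is $b_u$, and $m_k(S_u)\ge3$.
- If $k\notin F_u$, then $m_k(\bar S_u)\ge1$, and the answer is $b_u$ with probability $\mu(F_u)\le m_k(S_u)$.

In both cases, each bit $b$ is answered with probability at most $m_k(\{z:\psi(u,z)=b\})$. Because the reduction is parallel, $(u,j,i)$ is independent of $(k^\circ,z)$ given $k$. Therefore

$$\epsilon_t\le5\,\epsilon_t(h)\le5\,l_D(h)=O(\log L/L).$$

All of the oracle's answers are symmetric in $k$ and $k^\circ$. So

$$l_D(\hat h)=\tfrac12E\big[d(k,\hat h(x))+d(k^\circ,\hat h(x))\big]\ge\tfrac12E\,d(k,k^\circ)\ge\tfrac1{40}.$$

With slack at most $1/50$, error limitation forces $A=\Omega(L/\log L)$. ∎

## 6 Conclusion

Once a reduction is required to keep easy problems easy, the question of the best reduction between two finite domains has an exact answer, given by the voting rules of the target. For metric losses, binary classification is almost a perfect target: it loses a factor of at most $9/8$. Reductions with parallel calls or with $\ell^{o(1)}$ queries cannot achieve any constant for all metrics.

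The results have limits. Learning preservation guarantees that a good classifier can be obtained by postprocessing a good predictor. It does not guarantee that this classifier lies in a particular class, such as the linear classifiers. Also, Theorems 3.5 and 5.1(a) bound queries rather than the computation between them, and Theorem 4.1 is polynomial in the number of labels rather than in their description length.

Two questions remain open. How does the optimal metric distortion fall from $\log\ell/\log\log\ell$ to $9/8$ as the number of adaptive rounds grows? And what distortion can polynomial time reductions achieve for particular structured losses, such as edit distance?

## References

1. A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. STOC 2018.
2. B. Awerbuch. Complexity of network synchronization. Journal of the ACM, 32(4), 1985.
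3. A. Beygelzimer, V. Dani, T. Hayes, J. Langford and B. Zadrozny. Reductions from supervised learning to classification. Manuscript. See also: Error limiting reductions between classification tasks, ICML 2005.
4. A. Beygelzimer, H. Daumé III, J. Langford and P. Mineiro. Learning reductions that really work. arXiv:1502.02704, 2015.
5. A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. arXiv:0902.3176, 2009.
6. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel Journal of Mathematics, 52, 1985.
7. N. Cesa-Bianchi and G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
8. B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
9. D. Cohen, M. Cooper, P. Creed, P. Jeavons and S. Živný. An algebraic theory of complexity for discrete optimization. SIAM Journal on Computing, 42(5), 2013.
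10. T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. Journal of Artificial Intelligence Research, 2, 1995.
11. B. Fain, A. Goel, K. Munagala and S. Sakshuwong. Sequential deliberation for social choice. WINE 2017.
12. V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
13. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 55(1), 1997.
14. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the AMS, 195, 2008.
15. M. Grötschel, L. Lovász and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
16. A. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 49, 1952.
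17. J. Langford and A. Beygelzimer. Sensitive error correcting output codes. COLT 2005.
18. N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica, 15, 1995.
19. M. Mendel and A. Naor. Ramsey partitions and proximity data structures. Journal of the European Mathematical Society, 9(2), 2007.
20. R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010. arXiv:1005.0418.
21. L. Pitt and M. Warmuth. Prediction-preserving reducibility. Journal of Computer and System Sciences, 41, 1990.
22. Y. Rabinovich. On average distortion of embedding metrics into the line. Discrete and Computational Geometry, 39, 2008.
23. R. Schapire. Using output codes to boost multiclass learning problems. ICML 1997.
24. B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. ICDM 2003.
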